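\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
\textbf{\Large Coupled risk measures and their efficient estimation\\[3pt] when losses have analytic heavy tails}
\end{center}
\begin{center}
Claude\\
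Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent\textbf{Abstract.}
Coupled risk measures are functions of two $L$-functionals. We study their estimation when the log-quantile function of the losses, taken on the logarithmic scale, continues analytically to a half-plane on which its derivative stays within a given envelope around the tail index. The Burr, Fr\'echet and log-gamma laws are of this kind. For smooth non-degenerate coupled risk measures in the infinite-variance range, we find the local asymptotic minimax error, including its exact constant, when the probabilities of over- and underestimation are each held at a prescribed level. The lower bound holds at interior points of the model, for envelopes of relative size below one, and under a mild extra condition if the envelope does not decay. A single fitted quantile function attains the bound for all these risk measures. It uses the half-plane, the envelope and the level, but not the tail index. We also obtain a Brownian bridge approximation and confidence intervals. In this model the intervals are shorter by a power of the sample size than those of Necir and Zitikis (2011), even when the second-order parameter is zero.
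\end{quote}

\section{\bf Introduction}
\label{s1}

Let $X\ge 0$ be a loss with a continuous cumulative distribution function (cdf) $F$ and quantile function $Q$. Many premiums and inequality indices can be written as
\[
\Pi[F]=\cH(L_1[F],L_2[F]),\qquad L_i[F]=\int_0^1H_i\circ Q(s)\,d\Psi_i(s),
\]
with non-decreasing $H_i$ and $\Psi_i$. Necir and Zitikis (2011) call these quantities coupled risk measures.

\begin{example}\label{ex1}\rm
Take $\cH(x,y)=x$ and $H_1(x)=x$. Then $\Psi_1(s)=-(1-s)^{1/\rho}$ gives the proportional hazards transform (PHT), which is the mean when $\rho=1$. The choice $\Psi_1(s)=(s-u)_+/(1-u)$ gives the conditional tail expectation (CTE) at level $u$. Ratios of two $L$-functionals give the relative versions of these measures, the weighted premiums $\EE[Xw(X)]/\EE[w(X)]$, the Gini index and the Zenga curve.
\end{example}

When $F$ has tail index $\gamma>0$, the difficulty of estimating $\Pi[F]$ from $n$ independent losses is governed by an exponent $\kappa$, defined in Section \ref{s3}. It equals $1-\gamma$ for the mean and $1/\rho-\gamma$ for the PHT. If $0<\kappa<1/2$, the risk measure is finite but its empirical estimator has infinite asymptotic variance.

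Following Peng (2001), Necir and Zitikis (2011) handle this range by replacing the $k$ largest losses with the Pareto tail of Hill (1975) and Weissman (1978). They assume a second-order condition with parameter $\omega\le0$. With the best $k$ that their theorem allows, the error is of the order
\begin{equation}
n^{-(\kappa+|\omega|)/(1+2|\omega|)+o(1)}.
\label{old}
\end{equation}
For $\omega=0$ this is the exponent of the empirical estimator. Their theory does not say how accurately $\Pi[F]$ can be estimated, nor whether one fitted tail can be best for the whole family of risk measures. We answer both questions in a nonparametric model that contains the standard Pareto-type loss distributions.

Fix $p\in(0,1)$, and let
\[
q(t)=\log Q(1-pe^{-t}),\qquad t>\log p .
\]
The graph of $q$ is the population Pareto quantile plot. For $\beta\ge0$ and $M>0$, let $\cA(p,\beta,M)$ be the class of continuous cdfs for which $q$ extends holomorphically from $(0,\infty)$ to $\HH=\{z:\re z>0\}$, the derivative $q'(t)$ tends to some $\gamma\in(0,\infty)$ as $t\to+\infty$, and
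\begin{equation}
\big|q'(z)/\gamma-1\big|\le Me^{-\beta\re z},\qquad z\in\HH .
\label{model}
\end{equation}
The tail index, the scale and the body of the distribution are free. The class with $\beta=0$ contains those with $\beta>0$, and imposes no rate on the convergence of $q'(t)$.

\begin{example}\label{ex2}\rm
Let $1-F(x)=x^{-1/\gamma}\varphi(x^{-\beta/\gamma})$ for large $x$, where $\beta>0$, $\varphi$ is analytic at $0$ and $\varphi(0)>0$. This covers the Burr, Fr\'echet, inverse gamma and absolute Student laws. With $s=1-F(x)$ and $y=x^{-\beta/\gamma}$ we have $s^\beta=y\varphi(y)^\beta$. Inverting this relation shows that $q'(z)/\gamma-1$ is a convergent power series in $p^\beta e^{-\beta z}$ without a constant term. Thus $F\in\cA(p,\beta,M)$ for small $p$, with $M=O(p^\beta)$.
\end{example}

\begin{example}\label{ex3}\rm
Let $\gamma^{-1}\log X$ have the gamma law with shape $r\ne1$, so that $\omega=0$. Then $y=q(z)/\gamma$ solves $\Gamma(r,y)=\Gamma(r)e^{-w}$, where $w=z+\log(1/p)$. The incomplete gamma function satisfies $\Gamma(r,y)=y^{r-1}e^{-y}(1+O(1/y))$ for $|\arg y|\le3\pi/4$. After taking logarithms, Rouch\'e's theorem gives, for small $p$, a unique root in $|y-w|<|w|/2$. It is holomorphic in $w$, and $dy/dw=1+O(1/w)$. Thus $F\in\cA(p,0,M)$ with $M=O(1/\log(1/p))$, and $q'(z)\to\gamma$ as $|z|\to\infty$ in $\HH$.
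\end{example}

Let $\Phi$ be the standard normal cdf and fix $z_0>0$. We look for the smallest margin such that some estimator overshoots $\Pi[F]$ by more than the margin with asymptotic probability at most $1-\Phi(z_0)$, and likewise undershoots it, locally uniformly in $\cA(p,\beta,M)$. Theorem \ref{main} finds this margin up to a factor $1+o(1)$. It assumes that $\Pi$ is smooth and non-degenerate with $0<\kappa<1/2$, and that $F$ satisfies (\ref{model}) with a constant $M'<M<1$. For $\beta=0$ it needs one more condition, which holds in both examples above. For the risk measures and asymptotically Pareto tails of Section \ref{s4}, the margin is
\begin{equation}
C\,M^{1-\theta}z_0^{\theta}\,\frac{\sqrt{\log n}}{(n\log n)^{\theta/2}},
\qquad
\theta=\frac2\pi\arccos\frac{1-2\kappa}{1+2\beta},
\label{new}
\end{equation}
with the explicit constant $C$ given in (\ref{explicit}).

The margin is attained by plugging in a fitted quantile function that depends neither on $\gamma$ nor on the risk measure. Since $\cos\pi x>1-2x$ on $(0,1/2)$, the exponent $\theta/2$ with $\beta=|\omega|$ strictly exceeds the one in (\ref{old}). For the mean of a log-gamma law with $\gamma=3/4$, for instance, the exponent rises from $1/4$ to $1/3$.

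Reduced-bias estimators have been proposed for the mean by Brahimi et al.\ (2013) and for the PHT by Deme et al.\ (2013). They rely on a second-order term of power form. For the tail index, Hall and Welsh (1984) found the best rates under an envelope condition on the real line. Drees (2001) found sharp minimax constants in such models, and his is the closest statistical result to ours. Sasaki and Wang (2024) and Zhou (2026) study the corresponding confidence sets. These papers do not use analytic continuation, and we know of no earlier exact constant for risk measures in the model (\ref{model}).

Several of our tools are borrowed. Matching a linear estimator with a hardest pair of distributions is the method of Donoho (1994); see Armstrong and Koles\'ar (2018) for one-sided criteria. Our estimator rests on a continuation formula of Carleman's type (see Aizenberg, 1993), and its weight is optimized with Szeg\H{o}'s outer function (Szeg\H{o}, 1975). Power laws for deterministic continuation were obtained by Grabovsky and Hovsepyan (2021). Brown and Grabovsky (2024) found an arcsine exponent, and an exact constant, for continuing Hardy class functions from a fixed interval in a half-plane. Here the noise is random and grows exponentially along the real axis, so the interval has to be chosen as well. Batenkov et al.\ (2019) treat such a choice for entire functions and deterministic noise.

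Section \ref{s2} defines the estimator, and Section \ref{s3} states the results. Section \ref{s4} evaluates the optimal margin for particular risk measures. Section \ref{s5} contains the proofs.

\section{\bf Constructing an efficient estimator for $\Pi[F]$}
\label{s2}

From now on $k=np$, and $q_n(t)=\log X_{n-\lfloor ke^{-t}\rfloor:n}$ is the empirical counterpart of $q$. Weissman's estimator continues $q_n$ by a straight line. We shall instead estimate $q''$ beyond a point $b$ from the data on $[0,b]$, and then integrate twice.

Put $\sigma=\beta+1/2$. Choose a tuning sequence $\nu=\nu_n$ with $\liminf\nu>0$ and $\nu=O(\log n)$. For large $n$, let $\tau$ be the larger root of
\begin{equation}
e^{\pi\tau}=\nu^2kb,\qquad b=\tau/\sigma .
\label{tau}
\end{equation}
Then $\pi\tau\sim\log n$. On the slit half-plane $\Omega=\HH\setminus(0,b]$ we use the coordinates
\[
\alpha=\arcsin(b/z),\qquad \xi=\cot\alpha=\sqrt{z^2/b^2-1}.
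\]
They map $\Omega$ conformally onto the strip $0<\re\alpha<\pi/2$ and onto $\HH$, respectively. The imaginary axis corresponds to $\alpha=iv$, and to $\xi=is$ with $|s|>1$. The two sides of the slit correspond to $\alpha=\pi/2+iv$, and to $\xi=is$ with $|s|<1$. On the slit, $\cos\alpha$ is purely imaginary and
\[
z=\frac b{\cosh v}=b\sqrt{1-s^2},\qquad |\cos\alpha|=\frac1b\Big|\frac{dz}{ds}\Big|=\mu(s):=\frac{|s|}{\sqrt{1-s^2}} .
\]

The weights have three ingredients. The first is
\[
T(z)=\exp\{\tau\alpha-z\zeta(\alpha)\},\qquad \zeta(\alpha)=\tfrac12-\sigma\cos\alpha .
\]
Its modulus is $1$ on the imaginary axis. At a point $t$ of the slit its modulus is $e^{(\pi\tau-t)/2}$, which offsets the growth of the noise in $q_n(t)$. We write $\eta(x)=1/T(x)$ for real $x>b$.

The second ingredient accounts for $\gamma$ being unknown. Let $a_0=\arccos(1/(2\sigma))$ be the zero of $\zeta$, and let
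\[
\Delta(\alpha)=\frac{\sin(\alpha-a_0)}{\sin(\alpha+a_0)} .
\]
This function has modulus $1$ on both edges of the strip, and is identically $1$ when $\beta=0$.

The third ingredient depends on the target point $x>b$, through $a=\arcsin(b/x)$, and on a number $\eps\in(0,1/2)$. Let
\[
P(s)=\frac{\cot a}{\pi(\cot^2a+s^2)},\qquad \theta_a=\int_{-1}^1P(s)\,ds=\frac{2a}\pi,\qquad \mu_\eps=\sqrt{\mu^2+\eps^2}.
\]
Fix smooth even functions $\chi_\eps:(-1,1)\to[0,1]$ with compact support that equal $1$ on $[-1+\eps,1-\eps]$, and put
\begin{equation}
\phi=\frac{\chi_\eps}2\log\frac{P}{\theta_a\mu_\eps},\qquad
W(\xi)=\exp\Big\{\frac1\pi\int_{-1}^1\frac{\phi(s)}{\xi-is}\,ds\Big\}.
\label{outer}
\end{equation}
The function $W$ is smooth up to the boundary of $\HH$, and is bounded away from $0$ and $\infty$. It extends holomorphically across $\{is:|s|\ge1\}\cup\{\infty\}$, where its modulus is $1$. Moreover, $|W(is)|=e^{\phi(s)}$ for $|s|<1$, and $W(\cot a)=\exp\int P\phi$.

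We now define
\[
A(\alpha)=\frac{\Delta(\alpha)}{\zeta(\alpha)\,W(\cot\alpha)}\cdot\frac{\cos^4\alpha}{(\cos\alpha+\eps)^5},
\qquad
G(z)=\frac{T(z)A(\alpha)}{T(x)A(a)}\cdot\frac{2x}{z^2-x^2},
\]
where $\Delta/\zeta$ is extended by continuity at $a_0$ if $\beta>0$. The weight function, its bias factor and its noise factor are
\[
w_x(t)=-\frac1\pi\im G'(t+i0),\qquad
D(x)=\frac1{2\pi}\int_{-\infty}^\infty|G'(iy)|\,dy,\qquad
S(x)^2=\frac1k\int_0^bw_x(t)^2e^t\,dt .
\]

Let $b_1=(1+\eps)b$ and $b_2=b/\eps$. Set $\wh q(t)=q_n(t)$ for $t\le b_1$. On $[b_1,b_2]$, let $\wh q$ be the function that agrees with $q_n$ at $b_1$ and $b_1+1$ and has the second derivative
\begin{equation}
\wh q\,''(x)=\int_0^bw_x\,dq_n=\sum_{ke^{-b}<j<k}w_x\Big(\log\frac kj\Big)\log\frac{X_{n-j+1:n}}{X_{n-j:n}} .
\label{curv}
\end{equation}
For $t>b_2$ set $\wh q(t)=\wh q(b_2)$. Sums like (\ref{curv}) go back to the kernel estimators of Cs\"org\H{o} et al.\ (1985), although our weights oscillate.

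Suppose that $\Psi_i$ has a density $\psi_i$, and write $h_i(y)=H_i(e^y)$ and $m_i(t)=pe^{-t}\psi_i(1-pe^{-t})$. Then $L_i[F]=\int_{\log p}^\infty h_i(q(t))m_i(t)\,dt$, and our estimator is
\[
\wh\Pi_n=\cH(\wh L_{1,n},\wh L_{2,n}),\qquad \wh L_{i,n}=\int_{\log p}^\infty h_i(\wh q(t))m_i(t)\,dt .
\]
The number $\eps$ will tend to zero slowly, as specified in Lemma \ref{kernel}.

\section{\bf Establishing the asymptotic distribution and efficiency of $\wh\Pi_n$}
\label{s3}

We begin with the deterministic properties of the weights. For $0<a<\pi/2$, let
\[
I(a)=\frac a\pi\log\frac{\sin a}{a\cos^2a}+\frac3\pi\int_0^a\log\cos y\,dy,
\qquad \cK(a)=e^{I(a)}\,\frac{\zeta(a)}{\Delta(a)} .
\]
The function $\cK$ is positive and continuous.

\begin{lemma}\label{kernel}
There is a choice of $\eps\to0$ as $\tau\to\infty$, depending only on $\tau$ and $\beta$, such that $\eps\ge\tau^{-1/4}$ and the following statements hold for large $\tau$ and $x\in[b_1,b_2]$.
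\begin{enumerate}
\item[(a)] The function $w_x$ is Lipschitz on $[0,b]$ and vanishes at $0$ and $b$. Moreover,
\[
|w_x(t)|+|w_x'(t)|\le\tau^{-3/4}\eta(x)e^{(\pi\tau-t)/2},\qquad D(x)\le\tau^{1/4}\eta(x).
\]
\item[(b)] If $g$ is holomorphic on $\HH$ and $|g(z)-c|\le Ke^{-\beta\re z}$ for some constants $c$ and $K$, then
$\big|g'(x)-\int_0^bw_x(t)g(t)\,dt\big|\le KD(x)$.
\item[(c)] Uniformly for $a=\arcsin(b/x)$ in compact subsets of $(0,\pi/2)$,
\[
D(x)\le\big((1-\theta_a)\cK(a)+o(1)\big)\eta(x),\qquad
S(x)\le\nu\big(\theta_a\cK(a)+o(1)\big)\eta(x).
\]
\end{enumerate}
\end{lemma}

We use this $\eps$ in the estimator. Given $F\in\cA(p,\beta,M)$, we impose two conditions on the risk measure.

\begin{enumerate}
\item[(C1)] Each $H_i$ is non-negative, non-decreasing and twice continuously differentiable on $(0,\infty)$, and $xH_i'(x)+x^2|H_i''(x)|=O(H_i(x))$ as $x\to\infty$. Each $\Psi_i$ is absolutely continuous, with a density $\psi_i\ge0$ that is bounded on compact subsets of $[0,1)$. Both $L_i[F]$ are finite, and $\cH$ is continuously differentiable near $(L_1[F],L_2[F])$.
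\item[(C2)] The function
\[
J(t)=\sum_{i=1}^2\partial_i\cH(L_1[F],L_2[F])\,h_i'(q(t))\,m_i(t)
\]
has constant sign for large $t$, and $x\mapsto|J(\log x)|$ is regularly varying at infinity with index $-\kappa$, where $0<\kappa<1/2$. Moreover, $h_i(q(t))m_i(t)=O(|J(t)|)$ as $t\to\infty$, for $i=1,2$.
\end{enumerate}
The last requirement is what we mean by non-degeneracy: the tail contributions of the two $L$-functionals do not cancel. For a single $L$-functional one takes $L_2=L_1$.

Define $a_*\in(a_0,\pi/2)$ by $\zeta(a_*)=\kappa$. Thus $\theta=2a_*/\pi$ is the number in (\ref{new}). The normalizing sequence is
\begin{equation}
R_n=\frac{\cK(a_*)}{\kappa^2}\int_b^\infty|J(x)|\,\eta(x)\,dx .
\label{Rn}
\end{equation}
Lemma \ref{local} shows that $R_n=n^{-\theta/2+o(1)}$. We also write
\[
J^*(x)=\int_x^{b_2}(y-x)J(y)\,dy,\qquad \bar w(t)=\int_{b_1}^{b_2}J^*(x)w_x(t)\,dx .
\]

Consider cdfs $\wt F_n\in\cA(p,\beta,M)$ with log-quantile functions $\wt q$ and tail indices $\wt\gamma$, where we suppress $n$. We call $(\wt F_n)$ a \emph{local sequence} at $F$ if
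\[
\sup_{t>0}|\wt q\,'(t)-q'(t)|\to0
\quad\text{and}\quad
\sup_{\log p<t\le K\log n}|\wt q(t)-q(t)|\to0\quad\text{for every }K .
\]
The constant sequence $\wt F_n=F$ is an example. In the statements below, the sample of size $n$ is drawn from $\wt F_n$.

\begin{theorem}\label{approx}
Let $F\in\cA(p,\beta,M)$, and assume {\rm(C1)} and {\rm(C2)}. On a suitable probability space there are Brownian bridges $B_n$ such that, along every local sequence at $F$,
\[
\frac{\wh\Pi_n-\Pi[\wt F_n]}{\gamma\theta\nu R_n}=\lambda_n+\ell_n(B_n)+o_\PP(1).
\]
Here $\lambda_n$ is non-random, $|\lambda_n|\le(1-\theta)M/(\theta\nu)+o(1)$, and
\[
\ell_n(B_n)=\frac1{\theta\nu R_n}\int_0^b\bar w'(t)\,\frac{B_n(1-pe^{-t})}{\sqrt n\,pe^{-t}}\,dt
\]
is a centered Gaussian variable whose variance tends to $1$.
\end{theorem}

To turn this into confidence intervals, define $\wh J$ and $\wh J^*$ like $J$ and $J^*$, with $\wh q$ and $\wh L_{i,n}$ in place of $q$ and $L_i[F]$. Put
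\[
\wh\gamma=q_n(b_1+1)-q_n(b_1),\qquad
\wh D_n=\int_{b_1}^{b_2}|\wh J^*|\,D\,dx,\qquad
\wh S_n=\int_{b_1}^{b_2}|\wh J^*|\,S\,dx .
\]

\begin{corollary}\label{ci}
Under the conditions of Theorem \ref{approx}, the following statements hold along every local sequence at $F$.
\begin{enumerate}
\item If $\nu\to\infty$, then $(\wh\Pi_n-\Pi[\wt F_n])/(\wh\gamma\wh S_n)\to_d\mathcal N(0,1)$. This statistic does not use $M$.
\item If $\nu=M/z_0$ with $z_0>0$, then the interval $\wh\Pi_n\pm\wh\gamma(M\wh D_n+z_0\wh S_n)$ misses $\Pi[\wt F_n]$ on each side with probability at most $1-\Phi(z_0)+o(1)$. Its half-length is at most $(1+o_\PP(1))\gamma MR_n$.
\end{enumerate}
In both cases $\wh S_n/(\theta\nu R_n)\to1$ in probability.
\end{corollary}

Our main result says that the margin $\gamma MR_n$ cannot be reduced by any constant factor. For an arbitrary estimator $\Pi_n^*$ and a margin $r>0$, write
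\[
\operatorname{err}(\Pi_n^*,r)=\max\Big\{\PP\big(\Pi_n^*-\Pi[\wt F_n]>r\big),\ \PP\big(\Pi_n^*-\Pi[\wt F_n]<-r\big)\Big\}.
\]

\begin{theorem}\label{main}
Let $F\in\cA(p,\beta,M)$, and assume {\rm(C1)} and {\rm(C2)}. Fix $z_0>0$ and take $\nu=M/z_0$.
\begin{enumerate}
\item Along every local sequence at $F$,
\[
\limsup_{n\to\infty}\operatorname{err}(\wh\Pi_n,\gamma MR_n)\le1-\Phi(z_0).
\]
\item Assume in addition that $F\in\cA(p,\beta,M')$ with $M'<M<1$. If $\beta=0$, assume also that either $\int_0^\infty|q'(t)-\gamma|\,dt<\infty$, or $q'(z)\to\gamma$ as $|z|\to\infty$ in $\HH$. Then, for every $c\in(0,1)$ and every sequence of estimators $\Pi_n^*$, there is a local sequence at $F$ along which
\[
\liminf_{n\to\infty}\operatorname{err}(\Pi_n^*,c\,\gamma MR_n)>1-\Phi(z_0).
\]
\end{enumerate}
\end{theorem}

\begin{note}\rm
The competitors in part (2) may be designed for the given $F$ and $\Pi$, whereas $\wh q$ depends only on the data, $p$, $\beta$ and $M/z_0$. One fitted function serves all risk measures because the error in $\wh\Pi_n$ comes from the points $x=(1+o(1))b/\sin a_*$. Different values of $\kappa$ thus involve different parts of $\wh q$.
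\end{note}

\begin{note}\rm
Part (2) also covers intervals of random length, through their midpoints. An interval with the coverage property of Corollary \ref{ci}(2) cannot have half-length at most $c\,\gamma MR_n$ with probability tending to one along all local sequences.
\end{note}

\begin{note}\rm
The parameters $p$ and $\beta$ are treated as known, although $\beta=0$ is always a valid choice. Efficiency is relative to the model (\ref{model}). An estimator that exploits further structure, such as several exact power terms in the tail, can be faster at the laws that have it. The asymptotics are driven by $\log n$, and we make no claim about moderate sample sizes.
\end{note}

\section{\bf Optimal margins: illustrative examples}
\label{s4}

Suppose that $J(t)=J_0(t)e^{-\kappa t}$, where $|J_0|$ is regularly varying as a function of $t$. The function $x\mapsto-\kappa x+\log\eta(x)$ has its maximum $-\tau a_*$ at $x_*=b/\sin a_*$. Its second derivative there is $-\sigma^2\sin^3a_*/(\tau\cos a_*)$. Lemma \ref{local}, Laplace's method and equation (\ref{tau}) with $\nu=M/z_0$ therefore give
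\begin{equation}
\gamma MR_n\sim
\frac{\gamma|J_0(x_*)|\,e^{I(a_*)}}{\kappa\sigma}\,
\frac{\sin(a_*+a_0)}{\sin(a_*-a_0)}\,
M^{1-\theta}z_0^\theta
\sqrt{\frac{2\cos a_*\,\log n}{\sin^3a_*}}
\Big(\frac{\pi\sigma}{np\log n}\Big)^{\theta/2}.
\label{explicit}
\end{equation}
In the next three subsections $Q(1-s)\sim c_0s^{-\gamma}$ as $s\downarrow0$, as in Example \ref{ex2}. Then $J_0(t)$ has a non-zero limit, which we denote by $J_0$. In each case (C1) and (C2) hold whenever the stated $\kappa$ lies in $(0,1/2)$.

\subsection*{PHT}
Here $J(t)=\rho^{-1}(pe^{-t})^{1/\rho}Q(1-pe^{-t})$. Hence $\kappa=1/\rho-\gamma$ and $J_0=c_0p^\kappa/\rho$.

\subsection*{CTE/TVaR}
At level $u$ we have $\kappa=1-\gamma$ and $J_0=c_0p^\kappa/(1-u)$.

\subsection*{Ratios}
For the relative PHT with $\rho>1$, the exponent $\kappa$ is that of the PHT, and $J_0$ is divided by $\EE[X]$. For the weighted premium with $w(x)=x^d$, $d>0$, we have
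\[
\kappa=1-(1+d)\gamma,\qquad J_0=(1+d)c_0^{1+d}p^\kappa/\EE[X^d].
\]
For the Gini index and for the Zenga curve at level $u\in(0,1)$ we have $\kappa=1-\gamma$ and, respectively,
\[
J_0=c_0p^\kappa\,\frac{1-\mathrm{Gini}[F]}{\EE[X]},
\qquad
J_0=c_0p^\kappa\,\frac{\int_0^uQ(s)\,ds}{u(1-u)\,\mathrm{CTE}[u,F]^2}.
\]

\subsection*{A numerical case}
Take the mean, with $\gamma=3/4$, $c_0=1$ and $\beta=0$. Then $a_*=\pi/3$, $\theta=2/3$ and $I(a_*)\approx0.1902$. Up to rounding of the constant, the optimal margin is
\[
10.47\,M^{1/3}z_0^{2/3}p^{-1/12}(\log n)^{1/6}\,n^{-1/3}.
\]
For the log-gamma law of Example \ref{ex3} with the same $\gamma$, this is multiplied by $(x_*^{r-1}/\Gamma(r))^{3/4}$.

\section{\bf Proofs}
\label{s5}

We first prove Lemma \ref{kernel}. Two further lemmas then locate the quantiles that matter and construct the least favorable perturbation. The perturbation is used twice: it identifies the variance in Theorem \ref{approx}, and it gives the lower bound in Theorem \ref{main}. The letter $C$ denotes constants that may change from line to line.

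\begin{proof}[\textbf{Proof of Lemma \ref{kernel}}]
Keep $\eps$ fixed at first, so that $a$ ranges over a compact subset of $(0,\pi/2)$. Put $Z=z/b$, $Y=x/b$ and
\[
V(Z)=\frac{A(\alpha)}{A(a)}\cdot\frac{2Y}{Z^2-Y^2}.
\]
As functions of $Z$, neither $V$ nor $\zeta$ depends on $\tau$. Since $\sigma z\sin\alpha=\tau$, we have $T'=-\zeta T$, and so
\begin{equation}
G'(z)=\eta(x)\,b^{-1}T(z)\big(-\zeta V+b^{-1}V'\big)(Z).
\label{Gprime}
\end{equation}
The function $e^{-\beta z}T(z)=\exp\{\tau(\alpha-\tan(\alpha/2))\}$ is bounded on $\Omega$. On the slit,
\begin{equation}
T=\exp\{(\pi\tau-t)/2+i\tau(v-\tanh v)\},\qquad t=b/\cosh v .
\label{Tslit}
\end{equation}

The only pole of $V$ in $\Omega/b$ is $Z=Y$. Three boundary points need attention.
\begin{itemize}
\item Near $Z=0$, on either side of the slit, $\xi$ is holomorphic in $Z$ and $\cos\alpha=\xi/Z$. Thus $\zeta$ has a simple pole and $V$ has a double zero.
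\item Near $Z=1$, $V$ is $\xi^4$ times a smooth function of $\xi$, and $d/dZ=(Z/\xi)\,d/d\xi$. Thus $V$ and $V'$ vanish at $Z=1$, while $V''$ and $(\zeta V)'$ are bounded.
\item At $Z=\infty$, $A$ has at most a double pole and $\zeta A$ is bounded. Thus $V$ is holomorphic there, and both $\zeta V$ and $V'$ are $O(|Z|^{-2})$.
\end{itemize}
Consequently $G$ and $G'$ vanish at both ends of the slit. Hence $w_x(0)=w_x(b)=0$ and $\int_0^bw_x\,dt=0$. Differentiating (\ref{Gprime}) once more produces the functions $\zeta^2V$, $\zeta V'$, $(\zeta V)'$ and $V''$, all bounded on the slit. Therefore
\begin{equation}
|w_x(t)|+|w_x'(t)|\le C_\eps\tau^{-1}\eta(x)e^{(\pi\tau-t)/2},\qquad D(x)\le C_\eps\eta(x).
\label{Ceps}
\end{equation}

To prove (b), we may assume that $g$ is holomorphic on the closed half-plane. Otherwise we use $g(z+r)$ and let $r\downarrow0$. The function $(g-c)G'$ is $O(|z|^{-2})$ at infinity, and its residue at $x$ is $-g'(x)$. The values of $G'$ on the two sides of the slit are complex conjugates. Integrating over the boundary of $\Omega$ thus gives
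\[
g'(x)-\int_0^bw_x\,(g-c)\,dt=\frac1{2\pi}\int_{-\infty}^\infty(g(iy)-c)\,G'(iy)\,dy .
\]
Since $w_x$ integrates to zero, (b) follows.

For (c) we use the identity
\[
\frac{2Y\cos a}{(Z^2-Y^2)\cos\alpha}\,dZ=\frac{2\cot a}{\xi^2-\cot^2a}\,d\xi .
\]
At $\xi=is$ the modulus of the right-hand side is $2\pi P(s)|ds|$. On the whole boundary, therefore,
\begin{equation}
|\zeta V|\,|dZ|=\frac{2\pi P(s)}{A(a)\cos a\;|W(is)|}\,\Big|\frac{\cos\alpha}{\cos\alpha+\eps}\Big|^5|ds| .
\label{poisson}
\end{equation}
The fifth power is at most $1$, and on the slit it equals $(\mu/\mu_\eps)^5$. Integrating over $|s|>1$ and using (\ref{Gprime}), we get
\begin{equation}
\frac{D(x)}{\eta(x)}\le\frac{1-\theta_a}{A(a)\cos a}+o(1).
\label{Deps}
\end{equation}

Next we insert (\ref{Gprime}) and (\ref{Tslit}) into the definition of $S(x)$, and use $(\im y)^2=(|y|^2-\re y^2)/2$. The phase $v-\tanh v$ has a non-zero derivative with respect to $Z\in(0,1)$, so the oscillating part tends to zero by the Riemann--Lebesgue lemma. The convergence is uniform in $a$, because the functions $(\zeta V)^2$ form a compact subset of $L^1(0,1)$. By (\ref{tau}), (\ref{poisson}) and $|dZ|=\mu|ds|$,
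\begin{equation}
\frac{S(x)^2}{\nu^2\eta(x)^2}=\frac1{2\pi^2}\int_0^1|\zeta V|^2dZ+o(1)
\le\frac1{(A(a)\cos a)^2}\int_{-1}^1e^{-2\phi}\frac{P^2}{\mu_\eps}\,ds+o(1).
\label{Seps}
\end{equation}

Now let $\eps\to0$ so slowly that $\eps\ge\tau^{-1/4}$, that $C_\eps\le\tau^{1/4}$, and that the remainders in (\ref{Deps}) and (\ref{Seps}) are at most $\eps$. These requirements involve only $\tau$ and $\beta$, and (\ref{Ceps}) then gives (a). The last integrand in (\ref{Seps}) equals $\theta_aP$ where $\chi_\eps=1$, and is at most $\max(\theta_aP,P^2/\mu)$ elsewhere. Its integral therefore tends to $\theta_a^2$. By dominated convergence,
\[
\frac1{A(a)\cos a}\to\frac{\zeta(a)}{\Delta(a)}\exp\Big\{\frac12\int_{-1}^1P\log\frac P{\theta_a\mu}\,ds\Big\}.
\]
Both limits are locally uniform in $a$.

It remains to identify the last exponent with $I(a)$. Substitute $s=\cot a\tan y$ with $0<y<a$. Then $P\,ds=dy/\pi$ and
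\[
\frac P{\theta_a}=\frac{\tan a\cos^2y}{2a},\qquad
\mu=\frac{\cos a\sin y}{\sqrt{\sin(a-y)\sin(a+y)}} .
\]
The logarithm of the square root has integral $\frac12\int_0^{2a}\log\sin y\,dy=\int_0^a\log(2\sin y\cos y)\,dy$. Collecting terms gives $I(a)$, which proves (c).
\end{proof}

In the rest of the paper (C1) and (C2) are in force. Replacing $\cH$ by $-\cH$ if necessary, we assume that $J(t)>0$ for large $t$. The function $J$ is locally bounded on $[0,\infty)$. Regular variation and Karamata's theorem give
\begin{equation}
J(x)=e^{-\kappa x+o(x)},\qquad\int_x^\infty J(y)\,dy\sim\frac{J(x)}\kappa,\qquad\int_x^\infty(y-x)J(y)\,dy\sim\frac{J(x)}{\kappa^2}.
\label{karamata}
\end{equation}
By (C1), $h_i'+|h_i''|\le Ch_i$ for large arguments. Together with (C2), this yields a $t_1\ge1$ such that, whenever $t\ge t_1$ and $|y-q(t)|\le r\le\gamma t/2$,
\begin{equation}
\big(h_i(y)+h_i'(y)\big)m_i(t)\le Ce^{Cr}J(t),\qquad
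|h_i'(y)-h_i'(q(t))|\,m_i(t)\le Cre^{Cr}J(t).
\label{lin}
\end{equation}

We call a quantity \emph{negligible} if it is $O(e^{-c\tau}R_n)$, or $O_\PP(e^{-c\tau}R_n)$, for some $c>0$. Put $a_1=(a_0+a_*)/2$ and, for small $\delta>0$,
\[
\bar\eta(x)=\min_{a_1\le c\le\pi/2}e^{x\zeta(c)-\tau c},\qquad
\cW_\delta=\big\{x:|x/b-1/\sin a_*|\le\delta\big\}.
\]

\begin{lemma}\label{local}
We have $\eta(x)\le\bar\eta(x)\le e^{(x-\pi\tau)/2}$ for $x>b$, and $R_n=e^{-\tau a_*+o(\tau)}$. For every $\delta>0$ there is $r>0$ such that
\[
\int_{[0,\infty)\setminus\cW_\delta}e^{r(x+\tau)}e^{-\kappa x}\,\bar\eta(x)\,dx
\]
is negligible. The quantities $n^{-1/2}$ and $e^{-\kappa b+(b-\pi\tau)/2+o(\tau)}$ are also negligible.
\end{lemma}

\begin{proof}
For $x>b$, the function $c\mapsto x\zeta(c)-\tau c$ is convex on $[0,\pi/2]$ and is smallest at $\arcsin(b/x)$. This gives the two inequalities. It also shows that $\bar\eta=\eta$ on $\cW_\delta$ for small $\delta$. Next, $e^{-\kappa x}\bar\eta(x)=e^{\tau g(x/b)}$, where
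\[
g(Y)=\min_{a_1\le c\le\pi/2}\{Y(\cos a_*-\cos c)-c\}.
\]
The function $g$ is continuous and concave. Taking $c=a_*$ shows that $g(Y)\le-a_*$, with equality exactly when $Y\sin a_*=1$. Taking $c=a_1$ shows that $g$ decreases at least linearly at infinity. With (\ref{karamata}), this proves the claims about $R_n$ and the integral. The last two quantities are $e^{-\pi\tau/2+o(\tau)}$ and $e^{\tau(\cos a_*-\pi/2)+o(\tau)}$, and $\cos a_*<\pi/2-a_*$.
\end{proof}

Write $\|g\|^2=\int_0^\infty g(t)^2e^{-t}dt$.

\begin{lemma}\label{test}
For every $c_1\in(0,1)$ there are a number $\eps_0>0$, real constants $c_\tau\to0$ and functions $u=u_\tau$, holomorphic on $\HH$ and real on $[0,\infty)$ with $u(0)=0$, that have the following properties.
\begin{enumerate}
\item[(i)] The function $f(z)=e^{\beta z}(u'(z)-c_\tau)$ is bounded and continuous on the closed half-plane, and $f(t)\to0$ as $t\to+\infty$. Uniformly in real $y\ne0$,
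\[
|f(iy)|\le\Big(1+\eps_0\sqrt{1+b^2/y^2}\Big)^{-1}+O(\tau^{-1/2}).
\]
\item[(ii)] $\|u'\|^2\le be^{-\pi\tau}$, and $\int_0^{t_2}u'(t)^2dt=o(be^{-\pi\tau})$ for every fixed $t_2$.
\item[(iii)] $|u'(t)|\le C\sqrt\tau\,\bar\eta(t)$ for $t\ge0$. Moreover, $\sup_{t\ge0}|u'(t)|\to0$, and $\sup_{0\le t\le K\tau}|u(t)|\to0$ for every $K$.
\item[(iv)] $\int_0^\infty|Ju|\,dt=O(R_n)$, and $\int_0^\infty Ju\,dt\ge c_1R_n$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\phi$ and $W$ from (\ref{outer}), with $a=a_*$ and with a small fixed $\eps_0$ in place of $\eps$. Define $N>0$ by $N^2=\max\{1,\int_{-1}^1e^{2\phi}\mu\,ds\}$, and let
\[
U(\alpha)=\frac{W(\cot\alpha)}{N\,\Delta(\alpha)\,(\tan\alpha+\eps_0)^{1/2}\,(1+\eps_0\cos\alpha)} .
\]
As $\eps_0\to0$, dominated convergence gives $N\to1$ and $U(a_*)\sqrt{\tan a_*}\to e^{I(a_*)}/\Delta(a_*)=\cK(a_*)/\kappa$. We fix $\eps_0$ so that
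\begin{equation}
U(a_*)\sqrt{\tan a_*}>c_1\cK(a_*)/\kappa .
\label{choice}
\end{equation}
Apart from a simple pole at $a_0$ when $\beta>0$, the function $U$ is holomorphic in the strip and continuous on its closure. Away from the pole it is $O(e^{-|\im\alpha|})$.

For $t\ge0$ and $a_0<c\le\pi/2$, define
\begin{equation}
u'(t)=\sqrt{\frac\tau{2\pi}}\int_{-\infty}^\infty e^{t\zeta(c+iv)-\tau(c+iv)}\,U(c+iv)\,dv .
\label{udef}
\end{equation}
This is the classical integral for the Macdonald function of imaginary order, with the amplitude $U$ inserted. It is real by symmetry. Since $\re\zeta(c+iv)\le\zeta(c)$, Cauchy's theorem shows that it does not depend on $c$. The same inequality gives the first bound in (iii).

Moving the contour to $c=0$ picks up the constant $c_\tau=\sqrt{2\pi\tau}\,e^{-\tau a_0}\operatorname{Res}_{a_0}U$, which is $0$ if $\beta=0$. Thus
\begin{equation}
f(z)=\sqrt{\frac\tau{2\pi}}\int_{-\infty}^\infty e^{-\sigma z(\cosh v-1)-i\tau v}\,U(iv)\,dv .
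\label{fdef}
\end{equation}
This formula extends $u'$ to $\HH$ and proves the first sentence of (i).

At $z=iy$ the phase $\sigma y\cosh v+\tau v$ is stationary at the point $v_y$ with $\sinh v_y=-b/y$. Put $v=v_y+r$ and $\Lambda=\sigma y\cosh v_y$, so that $|\Lambda|=\tau/|\tanh v_y|\ge\tau$. Up to a constant, the phase is $\Lambda\varphi(r)$, where
\[
\varphi(r)=\cosh r-(\tau/\Lambda)(\sinh r-r).
\]
We have $\varphi'(0)=0$, $\varphi''(0)=1$ and $\varphi''(r)\ge e^{-|r|}$, and the parameter $\tau/\Lambda$ lies in $[-1,1]$. The amplitude $U(iv)$ is a smooth function of $\tanh v\in[-1,1]$ divided by $1+\eps_0\cosh v$. All its derivatives are therefore bounded and integrable.

Split the integral with a smooth cutoff. On $|r|\le2$ the stationary phase formula (Stein, 1993, Chapter VIII) applies uniformly. On $|r|\ge1$, where $\varphi'$ is monotone and bounded away from zero, one integration by parts gives $O(1/|\Lambda|)$. Hence, uniformly in $y$,
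\[
|f(iy)|=|\tanh v_y|^{1/2}|U(iv_y)|+O(\tau^{-1/2})\le\frac1{1+\eps_0\cosh v_y}+O(\tau^{-1/2}),
\]
which completes (i).

With $c=\pi/2$, formula (\ref{udef}) reads
\[
u'(t)e^{-t/2}=e^{-\pi\tau/2}\sqrt{\frac\tau{2\pi}}\int e^{i\sigma t\sinh v-i\tau v}\,U(\pi/2+iv)\,dv .
\]
Plancherel's theorem in the variable $\sigma\sinh v$, followed by the substitution $s=\tanh v$, gives
\[
\|u'\|^2\le be^{-\pi\tau}\int\frac{|U(\pi/2+iv)|^2}{\cosh v}\,dv\le\frac{be^{-\pi\tau}}{N^2}\int_{-1}^1e^{2\phi}\mu\,ds\le be^{-\pi\tau}.
\]
For fixed $t$, the oscillatory integral above tends to zero by the Riemann--Lebesgue lemma. It is also uniformly bounded. This proves (ii).

To finish (iii), suppose first that $\beta>0$. The contour $c=a_0/2$, on which $\re\zeta<0$, shows that $\sup_{t\ge0}|u'(t)|=O(\sqrt\tau e^{-\tau a_0/2})$, which suffices. If $\beta=0$, then $\zeta(c)=O(c^2)$. A small $c$ in (\ref{udef}) then shows that $u'$ is exponentially small in $\tau$ on $[0,K\tau]$. For $t\ge K\tau$, formula (\ref{fdef}) gives $|u'(t)|\le C\sqrt{\tau/t}\le C/\sqrt K$, and $K$ is arbitrary.

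Finally, let $x\in\cW_\delta$ and take $c=a=\arcsin(b/x)$ in (\ref{udef}). We obtain
\[
\frac{u'(x)}{\eta(x)}=\sqrt{\frac\tau{2\pi}}\int e^{-\tau\cot a(\cosh v-1)+i\tau(\sinh v-v)}U(a+iv)\,dv=U(a)\sqrt{\tan a}+o(1),
\]
uniformly, by the substitution $v=r/\sqrt\tau$ and dominated convergence. Write $\int_0^\infty Ju\,dt=\int_0^\infty u'(x)\int_x^\infty J(y)\,dy\,dx$. By (iii) and Lemma \ref{local}, the points $x\notin\cW_\delta$ make a negligible contribution. Since $\delta$ is arbitrary, (\ref{karamata}) yields
\[
\int_0^\infty Ju\,dt\sim\frac{U(a_*)\sqrt{\tan a_*}}\kappa\int_b^\infty J\eta\,dx .
\]
The same argument with absolute values bounds $\int|Ju|\,dt$. In view of (\ref{choice}) and (\ref{Rn}), this proves (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{approx}}]
Along a local sequence, $\wt\gamma\to\gamma$ and $|\wt q(t)-q(t)|\le o(1)(1+t)$ uniformly in $t>0$. By (\ref{lin}) and dominated convergence, $L_i[\wt F_n]\to L_i[F]$. Cauchy's estimate and (\ref{model}) give $|\wt q\,''(t)|\le C/t$.

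\subsubsection*{Step 1: the empirical log-quantile function}
By statement (2.2) of Cs\"org\H{o} et al.\ (1986), there is a probability space carrying uniform empirical quantile functions $\mathbb U_n$ and Brownian bridges $B_n$ such that
\[
\sup_{1/n\le s\le1-1/n}n^{1/4}\,\frac{|\sqrt n(\mathbb U_n(s)-s)+B_n(s)|}{(s(1-s))^{1/4}}=O_\PP(1).
\]
We realize the sample on this space by the quantile transformation. Then $q_n(t)=\wt q(t+\vartheta_n(t))$, where $e^{-\vartheta_n(t)}=(1-\mathbb U_n(1-pe^{-t}))/(pe^{-t})$. Put
\[
\Xi(t)=-\frac{B_n(1-pe^{-t})}{\sqrt n\,pe^{-t}} .
\]
This Gaussian process has covariance $(e^{\min(t,t')}-p)/k$, and hence independent increments. For bounded $g$ on $[0,b]$,
\begin{equation}
\EE\Big(\int g\,d\Xi\Big)^2=\frac1k\int g^2e^tdt,\qquad
\EE\Big(\int g\,\Xi\,dt\Big)^2\le\frac4k\int g^2e^tdt .
\label{var}
\end{equation}
The inequality is Young's convolution inequality with the kernel $e^{-|t-t'|/2}$.

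Doob's inequality on unit intervals gives $\Xi(t)=O_\PP((\tau e^t/k)^{1/2})$ uniformly on $[0,b_1+1]$. On this interval $e^t/k\le n^{2/\pi-1+o(1)}\le n^{-1/3}$, because $b\le2\tau$. Thus $\vartheta_n=\Xi+O_\PP((e^t/k)^{3/4})$. By Taylor's formula, uniformly on $[1,b_1+1]$,
\begin{equation}
q_n(t)-\wt q(t)=\wt q\,'(t)\Xi(t)+O_\PP\big((e^t/k)^{3/4}\big)=O_\PP\big((\tau e^t/k)^{1/2}\big).
\label{emp}
\end{equation}
The $L^1$ distance between a monotone function and its shift by $r$ is at most $r$ times its variation. Since $\sup_s|\mathbb U_n(s)-s|=O_\PP(n^{-1/2})$, it follows that
\begin{equation}
\int_0^1|q_n-\wt q\,|\,dt=O_\PP(n^{-1/2}),\qquad
\int_{\log p}^{t_1}|h_i(q_n)-h_i(\wt q\,)|\,m_i\,dt=O_\PP(n^{-1/2}).
\label{body}
\end{equation}

\subsubsection*{Step 2: the estimated curvature}
Let $\cE=\wh q-\wt q$. For $x\in[b_1,b_2]$, integration by parts in (\ref{curv}) gives
\[
\cE''(x)=\operatorname{bias}(x)-\int_0^bw_x'\,(q_n-\wt q\,)\,dt,\qquad
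\operatorname{bias}(x)=\int_0^bw_x\wt q\,'\,dt-\wt q\,''(x).
\]
Lemma \ref{kernel}(b) gives $|\operatorname{bias}(x)|\le\wt\gamma MD(x)$. Define
\[
N_0(x)=-\int_0^bw_x'\,\Xi\,dt=\int_0^bw_x\,d\Xi,\qquad
N_1(x)=-\int_1^bw_x'\,\wt q\,'\,\Xi\,dt .
\]
From Lemma \ref{kernel}(a), (\ref{tau}), (\ref{emp}) and (\ref{body}) we obtain, uniformly on $[b_1,b_2]$,
\begin{gather}
\cE''(x)=\operatorname{bias}(x)+N_1(x)+O_\PP(\tau^{-1/4})\,\nu\eta(x),\label{fine}\\
|\cE''(x)|+|N_0(x)|+D(x)+S(x)=O_\PP(\tau^3)\,\eta(x).\label{crude}
\end{gather}

Another integration by parts shows that
\[
N_1(x)=w_x(1)\wt q\,'(1)\Xi(1)+\int_1^bw_x\wt q\,'\,d\Xi+\int_1^bw_x\wt q\,''\,\Xi\,dt .
\]
By Lemma \ref{kernel}(a), $w_x(t)^2e^t/k\le C\tau^{-1/2}\nu^2\eta(x)^2$. For every fixed $t_2\ge1$, formula (\ref{var}) therefore gives
\[
\EE\big(N_1(x)-\gamma N_0(x)\big)^2\le Ct_2\tau^{-1/2}\nu^2\eta(x)^2+CS(x)^2\sup_{t\ge t_2}\big\{(\wt q\,'(t)-\gamma)^2+t^{-2}\big\}.
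\]
Let $n\to\infty$ and then $t_2\to\infty$. By Lemma \ref{kernel}(c), the left-hand side is $o(\nu^2\eta(x)^2)$ uniformly on $\cW_\delta$.

By (\ref{karamata}), $0\le J^*\le CJ$ on $[b_1,b_2]$, and $J^*\sim J/\kappa^2$ uniformly on $\cW_\delta$. When the quantities in (\ref{crude}) are integrated against $J^*$, Lemma \ref{local} allows us to discard the complement of $\cW_\delta$. Since $\delta$ is arbitrary, Lemma \ref{kernel}(c) yields
\begin{equation}
\begin{split}
D_n&:=\int_{b_1}^{b_2}J^*D\,dx\le(1-\theta+o(1))R_n,\\
S_n&:=\int_{b_1}^{b_2}J^*S\,dx\le(\theta+o(1))\nu R_n .
\end{split}
\label{DS}
\end{equation}
Using also (\ref{fine}) and $\EE N_0(x)^2=S(x)^2$, we get $\int_{b_1}^{b_2}J^*|\cE''|\,dx=O_\PP(\nu R_n)$ and
\begin{equation}
\int_{b_1}^{b_2}J^*\cE''\,dx=\lambda_n^\circ+\gamma\int_0^b\bar w\,d\Xi+o_\PP(\nu R_n).
\label{core}
\end{equation}
Here $\lambda_n^\circ=\int_{b_1}^{b_2}J^*(x)\operatorname{bias}(x)\,dx$ is non-random, and $|\lambda_n^\circ|\le\wt\gamma MD_n$.

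\subsubsection*{Step 3: linearizing the risk measure}
For $y\in[b_1,b_2]$,
\begin{equation}
\cE(y)=\cE(b_1)+\cE'(b_1)(y-b_1)+\int_{b_1}^y(y-x)\cE''(x)\,dx,
\label{taylor}
\end{equation}
where $\cE'(b_1)$ is the right derivative. Since $\wh q=q_n$ at $b_1$ and $b_1+1$, the bounds (\ref{emp}) and (\ref{crude}) show that $|\cE(b_1)|+|\cE'(b_1)|=O_\PP(e^{(b-\pi\tau)/2+o(\tau)})$. By Lemma \ref{local}, the integral of the affine part of (\ref{taylor}) against $J$ is negligible. Hence
\begin{equation}
\int_{b_1}^{b_2}J|\cE|\,dy=O_\PP(\nu R_n),\qquad
\int_{b_1}^{b_2}J\cE\,dy=\int_{b_1}^{b_2}J^*\cE''\,dx+o_\PP(R_n).
\label{fubini}
\end{equation}
On $[b_1,b_2]$ we also have
\[
\eta(x)\le e^{-\tau(a-\tan(a/2))}\le e^{-\tau a/3}\le e^{-\tau\eps/3}\le e^{-\tau^{3/4}/3}.
\]
Together with (\ref{emp}), (\ref{crude}) and (\ref{taylor}), this shows that $\sup_{[1,b_2]}|\cE|=o_\PP(1)$.

We now split $\wh L_{i,n}-L_i[\wt F_n]=\int(h_i(\wh q\,)-h_i(\wt q\,))m_i\,dt$ at $t_1$, $b_1$ and $Kb$, where $K$ is a large constant.
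\begin{itemize}
\item The part below $t_1$ is negligible by (\ref{body}).
\item The part over $[t_1,b_1]$ is $O_\PP(e^{-\kappa b+(b-\pi\tau)/2+o(\tau)})$ by (\ref{lin}), (\ref{emp}) and $\kappa<1/2$. It is thus negligible.
\item With probability tending to one, $\wh q\le\wt q+1$ on $[b_1,\infty)$. By (\ref{lin}), the part above $Kb$ is then $O(e^{-\kappa Kb/2})$, which is negligible for large $K$. So is $\int_{Kb}^{b_2}J|\cE|\,dy$.
\item On $[b_1,Kb]$ both $\wh q-q$ and $\wt q-q$ tend to zero uniformly, in probability. By (\ref{lin}), the integrand equals $h_i'(q)m_i\cE+o_\PP(1)J|\cE|$ there.
\end{itemize}
Consequently
\[
\wh L_{i,n}-L_i[\wt F_n]=\int_{b_1}^{b_2}h_i'(q)m_i\cE\,dy+o_\PP(\nu R_n)=O_\PP(\nu R_n).
\]
The mean value theorem for $\cH$, with (\ref{fubini}) and (\ref{core}), gives
\begin{equation}
\wh\Pi_n-\Pi[\wt F_n]=\lambda_n^\circ+\gamma\int_0^b\bar w\,d\Xi+o_\PP(\nu R_n).
\label{expansion}
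\end{equation}
This is the asserted expansion, with $\lambda_n=\lambda_n^\circ/(\gamma\theta\nu R_n)$. The bound on $\lambda_n$ follows from (\ref{DS}).

\subsubsection*{Step 4: the variance}
Let $s_n^2=k^{-1}\int_0^b\bar w^2e^tdt$ be the variance of $\int\bar w\,d\Xi$. Minkowski's inequality gives $s_n\le S_n$. For the reverse bound, take $u$ from Lemma \ref{test}. By (i) and the maximum principle, $|f|\le1$ on $\HH$ for large $n$. Lemma \ref{kernel}(b) with $g=u'$ then gives
\[
\int_0^b\bar w\,u'\,dt\ge\int_{b_1}^{b_2}J^*u''\,dx-D_n .
\]
Apply (\ref{taylor}) to $u$. By (iii), $|u(t)|+|u'(t)|\le C\sqrt\tau e^{(t-\pi\tau)/2}$, and $|u(t)|\le t$ for large $n$. We use the first bound on $[0,b_1]$ and the second beyond $b_2$. They show that $\int_{b_1}^{b_2}J^*u''\,dx$ differs from $\int_0^\infty Ju\,dt$ by a negligible amount.

By the Cauchy--Schwarz inequality, (ii) and (\ref{tau}), we have $\int_0^b\bar wu'\,dt\le s_n\sqrt k\,\|u'\|\le s_n/\nu$. Hence (iv) and (\ref{DS}) give $s_n\ge\nu(c_1-1+\theta-o(1))R_n$. Since $c_1<1$ is arbitrary,
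\begin{equation}
s_n\sim S_n\sim\theta\nu R_n .
\label{sn}
\end{equation}
This completes the proof of Theorem \ref{approx}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{ci}}]
By (\ref{emp}), $\wh\gamma\to\gamma$ in probability. Step 3 and (\ref{lin}) show that $\wh J=(1+o_\PP(1))J$ uniformly on $[b_1,Kb]$ for every $K$. They also show that, with probability tending to one, $|\wh J(t)|\le e^{-\kappa t+o(t)}$ on $[b_1,b_2]$. Thus $\wh J^*=(1+o_\PP(1))J^*$ on $\cW_\delta$, and the complement of $\cW_\delta$ contributes negligibly by Lemma \ref{local}. Therefore $\wh D_n=D_n+o_\PP(R_n)$ and $\wh S_n=S_n+o_\PP(\nu R_n)$. All the statements now follow from (\ref{DS}), (\ref{expansion}), (\ref{sn}) and $|\lambda_n^\circ|\le\wt\gamma MD_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
When $\nu=M/z_0$, the margin $\gamma MR_n$ equals $z_0/\theta$ on the scale of Theorem \ref{approx}, and $|\lambda_n|\le z_0/\theta-z_0+o(1)$. This proves part (1).

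For part (2), choose $c_1<1$ with $c_1^2>c$, and take $u$, $f$ and $c_\tau$ from Lemma \ref{test}.

\subsubsection*{Two local sequences}
Let $g(z)=e^{\beta z}(q'(z)/\gamma-1)$. If $q'-\gamma$ is integrable on $(0,\infty)$, which is automatic when $\beta>0$, put $g_n(z)=g(z)/(1+z/\sqrt\tau)$. Otherwise put $g_n=g$. In both cases $|g_n|\le M'$ on $\HH$, and $g_n\to0$ uniformly on $\{z\in\HH:|z|\ge\tau^{3/4}\}$. Also, $e^{-\beta t}(g_n-g)(t)$ tends to zero on $(0,\infty)$, both uniformly and in $L^1$.

Define $q_\pm=q$ on $(\log p,0]$, $q_\pm(0+)=q(0+)$ and
\[
q_\pm'(z)=\gamma\big(1+e^{-\beta z}g_n(z)\pm c_1Mu'(z)\big),\qquad z\in\HH .
\]
As $t\to+\infty$, $q_\pm'(t)$ tends to $\gamma_\pm=\gamma(1\pm c_1Mc_\tau)$. Moreover,
\[
e^{\beta z}\big(q_\pm'(z)/\gamma_\pm-1\big)=(\gamma/\gamma_\pm)\big(g_n(z)\pm c_1Mf(z)\big).
\]
By (i), $f(iy)\to0$ uniformly for $|y|\le2\tau^{3/4}$, and $|f|\le1$ everywhere for large $n$. The maximum principle for bounded holomorphic functions therefore bounds the right-hand side on $\HH$ by $\max(M',c_1M)+o(1)$. This is less than $M$ for large $n$.

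Since $M<1$, the functions $q_\pm'$ are bounded below on $(0,\infty)$ by a positive constant. So $q_\pm$ define continuous cdfs $F_\pm\in\cA(p,\beta,M)$. By (iii), both sequences are local at $F$.

We have $q_+-q_-=2c_1\gamma Mu$ on $(0,\infty)$. We linearize by (\ref{lin}), as in Step 3 above. The ranges $t\le t_1$ and $t\ge Kb$ are negligible, and (iv) controls the remainder on $[t_1,Kb]$. Thus, for large $n$,
\begin{equation}
\Pi[F_+]-\Pi[F_-]=2c_1\gamma M\int_0^\infty Ju\,dt+o(R_n)>2c\,\gamma MR_n .
\label{gap}
\end{equation}

\subsubsection*{Their Hellinger distance}
For $t>0$ define $d(t)$ by $q_-(t+d(t))=q_+(t)$. The two laws agree below their common $(1-p)$-quantile. At the point $e^{q_+(t)}$, the likelihood ratio $dF_-/dF_+$ equals $e^{-d(t)}(1+d'(t))$. Hence
\[
\mathsf H_n^2:=\int\big(\sqrt{dF_-}-\sqrt{dF_+}\big)^2=p\int_0^\infty\Big(e^{-d/2}\sqrt{1+d'}-1\Big)^2e^{-t}\,dt .
\]
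We have $|d(t)|\le C|u(t)|\le o(1)t$. Since $|q_-''(t)|\le C/t$,
\[
d'(t)=\frac{2c_1\gamma Mu'(t)+q_-'(t)-q_-'(t+d(t))}{q_-'(t+d(t))}
=\frac{2c_1\gamma Mu'(t)}{q_-'(t+d(t))}+O\Big(\frac{|u(t)|}t\Big).
\]
In particular, $\sup|d'|\to0$.

Young's inequality gives $\|u\|\le2\|u'\|$. With Hardy's inequality, this yields
\[
\|u/t\|^2\le4\int_0^{t_2}u'^2\,dt+4t_2^{-2}\|u'\|^2
\]
for every $t_2$. So $\|u/t\|^2=o(be^{-\pi\tau})$ by (ii). Also, $q_-'(t+d(t))\to\gamma$ as $n$ and $t$ tend to infinity, and by (ii) bounded values of $t$ contribute $o(be^{-\pi\tau})$ to $\|u'\|^2$. Using (\ref{tau}) with $\nu=M/z_0$, we conclude that
\[
k\|d'\|^2\le4c_1^2M^2kbe^{-\pi\tau}+o(1)=4c_1^2z_0^2+o(1).
\]

Since $d(0+)=0$, we have $\|d\|\le2\|d'\|$, and integration by parts gives $\|d'-d\|=\|d'\|$. On $[0,7\tau]$, both $d$ and $d'$ tend to zero uniformly, so that
\[
e^{-d/2}\sqrt{1+d'}-1=\tfrac12(d'-d)+o(|d|+|d'|).
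\]
The range $t>7\tau$ contributes $O(e^{-7\tau/2})=o(1/n)$ to $\mathsf H_n^2$. Thus
\[
\limsup_{n\to\infty}4n\mathsf H_n^2\le(2c_1z_0)^2 .
\]

\subsubsection*{Testing}
We use Le Cam's second lemma in the following form (Oosterhoff and van Zwet, 1979). Suppose that $4n\mathsf H_n^2\to\varsigma^2$ and that, for every $r>0$, the set $\{|dF_-/dF_+-1|>r\}$ contributes $o(1/n)$ to $\mathsf H_n^2$. Then, under $F_+$, the log-likelihood ratio of the sample converges in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$.

The second hypothesis has just been checked. Every subsequence has a further subsequence along which the first holds with some $\varsigma\le2c_1z_0$. By the Neyman--Pearson lemma, the two error probabilities of any test between $F_-$ and $F_+$ therefore sum to at least $2(1-\Phi(c_1z_0))+o(1)$.

Consider the test that chooses $F_+$ when $\Pi_n^*$ exceeds $(\Pi[F_+]+\Pi[F_-])/2$. By (\ref{gap}), an error under $F_-$ implies $\Pi_n^*-\Pi[F_-]>c\,\gamma MR_n$, and an error under $F_+$ implies $\Pi_n^*-\Pi[F_+]<-c\,\gamma MR_n$. For each $n$, let $\wt F_n$ be the one of $F_\pm$ with the larger error probability. This is a local sequence at $F$, and along it
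\[
\liminf_{n\to\infty}\operatorname{err}(\Pi_n^*,c\,\gamma MR_n)\ge1-\Phi(c_1z_0)>1-\Phi(z_0).
\]
This completes the proof of Theorem \ref{main}.
\end{proof}

\section*{\bf References}
\def\hang{\par\hangindent=\parindent\noindent}

\hang Aizenberg, L. (1993). \textit{Carleman's Formulas in Complex Analysis.} Kluwer, Dordrecht.

\hang Armstrong, T.B., Koles\'ar, M. (2018). Optimal inference in a class of regression models. \textit{Econometrica} 86, 655--683.

\hang Batenkov, D., Demanet, L., Mhaskar, H.N. (2019). Stable soft extrapolation of entire functions. \textit{Inverse Problems} 35, 015011.

\hang Brahimi, B., Meraghni, D., Necir, A., Yahia, D. (2013). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. \textit{Journal of Statistical Planning and Inference} 143, 1064--1081.

\hang Brown, H.J., Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

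\hang Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L., Mason, D.M. (1986). Weighted empirical and quantile processes. \textit{Annals of Probability} 14, 31--85.

\hang Cs\"org\H{o}, S., Deheuvels, P., Mason, D.M. (1985). Kernel estimates of the tail index of a distribution. \textit{Annals of Statistics} 13, 1050--1077.

\hang Deme, E.H., Girard, S., Guillou, A. (2013). Reduced-bias estimator of the proportional hazard premium for heavy-tailed distributions. \textit{Insurance: Mathematics and Economics} 52, 550--559.

\hang Donoho, D.L. (1994). Statistical estimation and optimal recovery. \textit{Annals of Statistics} 22, 238--270.

\hang Drees, H. (2001). Minimax risk bounds in extreme value theory. \textit{Annals of Statistics} 29, 266--294.

\hang Grabovsky, Y., Hovsepyan, N. (2021). Optimal error estimates for analytic continuation in the upper half-plane. \textit{Communications on Pure and Applied Mathematics} 74; arXiv:1812.05715.

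\hang Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Annals of Statistics} 12, 1079--1084.

\hang Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. \textit{Annals of Statistics} 3, 1163--1174.

\hang Necir, A., Zitikis, R. (2011). Coupled risk measures and their empirical estimation when losses follow heavy-tailed distributions. arXiv preprint, May 2011.

\hang Oosterhoff, J., van Zwet, W.R. (1979). A note on contiguity and Hellinger distance. In: \textit{Contributions to Statistics} (Ed.: J. Jure\v{c}kov\'a), pp.~157--166. Reidel, Dordrecht.

\hang Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \textit{Statistics and Probability Letters} 52, 255--264.

\hang Sasaki, Y., Wang, Y. (2024). On uniform confidence intervals for the tail index and the extreme quantile. \textit{Journal of Econometrics} 244; arXiv:2210.05074.

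\hang Stein, E.M. (1993). \textit{Harmonic Analysis.} Princeton University Press, Princeton, NJ.

\hang Szeg\H{o}, G. (1975). \textit{Orthogonal Polynomials}, 4th edition. American Mathematical Society, Providence, RI.

\hang Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \textit{Journal of the American Statistical Association} 73, 812--815.

\hang Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

\end{document}
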